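\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BS}{\mathscr{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\POD}{\mathrm{POD}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

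\begin{document}

\title{Approximation of flow data via optimally shifted modes:\\ rates and barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shifted proper orthogonal decomposition approximates a trajectory by $r$ modes that move along individual paths. It is meant to overcome the slow convergence of the proper orthogonal decomposition (POD) for transport problems. We determine how fast its error decays when modes, coefficients, and paths are all chosen optimally. For the advection of Gaussian initial data of smoothness $s$ on the $d$-dimensional torus, we prove a dichotomy: either the flow is a translation and one mode is exact, or the optimal error has the POD order $r^{-s}$. This holds without any bound on the optimization variables if $d\ge3$, and up to a logarithm if $d=2$. For $d=1$ it holds up to a logarithm among stable decompositions. For convex fronts with bounded curvature and speed, the worst-case order is, up to logarithms, $r^{-1}$ in the plane and again the POD order $r^{-1/2}$ for $d\ge3$. Among stable decompositions, every smooth front with positive curvatures that changes its shape exhibits these orders.
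\end{abstract}

\section{Introduction}
\label{sec:intro}

Model order reduction by proper orthogonal decomposition (POD) replaces a trajectory $z(t,x)$ with a sum of $r$ products $\alpha_i(t)\varphi_i(x)$. For transported quantities, the error of this approximation decays slowly. A single moving jump limits the order to $r^{-1/2}$ \cite{OhlR16,GreU19}, and in general the order is tied to the smoothness of the transported profile \cite{ArbGU25}. This obstruction is known as the Kolmogorov barrier. We refer to \cite{HesPU26} for a survey of the methods designed to avoid it.

One such method is the shifted POD \cite{ReiSSM18,BlaSU20}, which is based on the problem
\begin{equation}
\label{eqn:sPOD}
\min_{\alpha,\,p,\,\varphi}\ \int_0^1\Big\|z(t,\cdot)-\sum_{i=1}^r\alpha_i(t)\,\varphi_i(\cdot-p_i(t))\Big\|^2\dd t .
\end{equation}
Black, Schulze, and Unger \cite{BlaSU21} treat \eqref{eqn:sPOD} with the paths $p_i$ among the unknowns. They prove that a minimizer exists under norm constraints, derive the gradient, and report clear gains over POD in one-dimensional experiments. They propose higher space dimensions as a next step. This raises the question of how small the optimal value of \eqref{eqn:sPOD} is, and in particular whether it decays faster in $r$ than the POD error.

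Work on the shifted POD has so far concentrated on algorithms and reduced models, see for instance \cite{ReiSSM18,BlaSU20,KraMZRS25}. Fronts that change their shape are known to be difficult in practice and have motivated other decompositions \cite{KraSR21}. Upper error bounds are available for methods with more flexible coordinate transformations \cite{Wel17,RimPM20}. The lower bounds in \cite{RimW23} apply to general reduced models for transport equations, but they address the curse of dimensionality in parametric problems, not the compression of one trajectory. Closest to our method are the lower bounds of Maiorov \cite{Mai05} and of D\~ung and Micchelli \cite{DunM13} for linear combinations of translates, which count sign patterns of polynomials. There, the translated function is fixed before the target is chosen from a large class. In \eqref{eqn:sPOD} the order is reversed: the modes carry infinitely many parameters and are fitted to a single known curve of snapshots. Moreover, the summands may be arbitrarily large and cancel each other.

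We are not aware of an earlier lower bound on the decay rate of the optimal value of \eqref{eqn:sPOD}. Our main results, summarized in Table~\ref{tab:rates}, are as follows.
\begin{enumerate}
\item For every smooth flow other than a translation, and for almost every Gaussian initial condition, optimal shifts do not improve the POD exponent if $d\ge2$ (Theorem~\ref{thm:advection}). For $d\ge3$ they gain at most a constant factor. No bound is imposed on modes, coefficients, or paths.
\item We determine the worst-case exponent for convex fronts with bounded curvature and speed (Theorem~\ref{thm:convex}). Shifts double the POD exponent for $d=2$ and leave it unchanged for $d\ge3$.
\item For decompositions that obey the same norm bounds as POD, we obtain the exact exponent also for advection in one dimension (Theorem~\ref{thm:oneD}) and for each individual smooth front with positive curvatures (Theorem~\ref{thm:front} and Corollary~\ref{cor:front}). The examples in section~\ref{sec:examples} show that the norm bounds cannot be dropped from the former result, and that a logarithmic loss cannot be dropped from the latter.
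\end{enumerate}

\begin{table}[ht]
\centering
\caption{Order of the optimal error, up to logarithms. For fronts, the first two columns of rates are worst cases, and the last refers to each front in Corollary~\ref{cor:front}.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
data & POD & shifted POD & stable shifted POD\\
\midrule
advection, $d=1$ & $r^{-s}$ & between $r^{-2s}$ and $r^{-s}$ & $r^{-s}$\\
advection, $d\ge2$ & $r^{-s}$ & $r^{-s}$ & $r^{-s}$\\
convex fronts, $d=2$ & $r^{-1/2}$ & $r^{-1}$ & $r^{-1}$\\
convex fronts, $d\ge3$ & $r^{-1/2}$ & $r^{-1/2}$ & $r^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Notation}
The torus $\Omega:=(\R/2\pi\Z)^d$ carries the normalized Lebesgue measure, and $\BS:=L^2(\Omega;\R)$. We write $\widehat f(\xi):=\int_\Omega f(x)\ee^{-\ii\xi\cdot x}\dd x$ for $\xi\in\Z^d$, and $\Pi_N$ for the projection onto the frequencies $|\xi|\ge N$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function with respect to all of its variables, or the norm of an operator. The Hilbert--Schmidt norm is $\|\cdot\|_\HS$. Positive constants $c,C$, including those implied by $\lesssim$, $\gtrsim$, and $\asymp$, may change from line to line. They never depend on $r$ or on the frequency scales.

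\section{Preliminaries and problem formulation}
\label{sec:prelim}

Let $\T(p)\varphi:=\varphi(\cdot-p)$ be the periodic shift. For $z\in L^2(0,1;\BS)$ we study
\begin{equation}
\label{eqn:error}
E_r(z):=\inf\Big\|z-\sum_{i=1}^r\alpha_i\T(p_i)\varphi_i\Big\|,
\end{equation}
where the infimum runs over all $\alpha_i\in L^2(0,1)$, all measurable $p_i\colon(0,1)\to\R^d$, and all $\varphi_i\in\BS$. The restriction $p_i\equiv0$ gives the POD error $E_r^\POD(z)$. Some of our results concern an intermediate class.

\begin{definition}
\label{def:stable}
Let $s>0$ and $K\ge1$. A decomposition is \emph{$(s,K)$-stable} if $\|\alpha_i\|\le1$ for all $i$ and
\[
\sum_{i=1}^r\|\Pi_N\varphi_i\|^2\le K^2(1+N)^{-2s}\qquad\text{for all }N\ge0 .
\]
We denote the infimum in \eqref{eqn:error} over these decompositions by $E_r^{s,K}(z)$.
\end{definition}

Stability asks that the modes, taken together, be as regular as the data. Indeed, suppose that
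\begin{equation}
\label{eqn:regularity}
\|\Pi_Nz\|\le K(1+N)^{-s}\qquad\text{for all }N\ge0 .
\end{equation}
The POD can be written with orthonormal $\alpha_i$ and $\varphi_i=\int_0^1\alpha_iz\dd t$, so it is $(s,K)$-stable by Bessel's inequality. Hence \eqref{eqn:regularity} implies
\begin{equation}
\label{eqn:chain}
E_r(z)\le E_r^{s,K}(z)\le E_r^\POD(z).
\end{equation}
Three comments relate these quantities to the problems solved in practice.
\begin{itemize}
\item Every measurable path is an almost everywhere limit of smooth paths. By dominated convergence, the infima do not change if we require $p_i\in H^1(0,1;\R^d)$ as in \cite{BlaSU21}.
\item Adding constraints or penalties, or grouping the modes into common reference frames, can only increase the error. A lower bound for $E_r$ thus applies to every algorithm that returns $r$ periodically shifted modes.
\item In \cite{BlaSU21}, each mode is bounded separately. For the norm underlying Definition~\ref{def:stable}, such a bound gives stability with $K\asymp\sqrt r$. Our lower bounds are explicit in $K$ and cover this case.
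\end{itemize}

We use the principles of stationary and non-stationary phase with parameters \cite[Ch.~1]{Sog17} and the following two results. The first goes back to Warren \cite{War68}; see \cite[Thm.~6.2.1]{Mat02}. The second is \cite[Cor.~2.4]{RudV13}, where it is attributed to Lata{\l}a, Mankiewicz, Oleszkiewicz, and Tomczak-Jaegermann.

\begin{lemma}
\label{lem:Warren}
Any $S$ real polynomials of degree at most $D\ge1$ in $n\ge2$ variables realize at most $(50DS)^n$ sign patterns in $\{-1,0,1\}^S$.
\end{lemma}

\begin{lemma}
\label{lem:smallBall}
Let $g\in\R^n$ be a standard Gaussian vector or a vector of independent uniform signs. For every linear map $A\ne0$ from $\R^n$ into a Euclidean space and every vector $b$ in that space,
\[
\PP\big(\|Ag+b\|<\tfrac12\|A\|_\HS\big)\le2\exp\big(-c\|A\|_\HS^2/\|A\|^2\big)
\]
with an absolute constant $c>0$.
\end{lemma}

\section{Main results}
\label{sec:main}

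\subsection{Elimination of the modes}
\label{sec:elimination}

We first pass to finitely many snapshots. For $y=(y_1,\ldots,y_m)\in\BS^m$ let $\|y\|^2:=\sum_j\|y_j\|^2$ and
\[
\dist_r(y)^2:=\inf_{\alpha_{ij},\,p_{ij},\,\varphi_i}\ \sum_{j=1}^m\Big\|y_j-\sum_{i=1}^r\alpha_{ij}\T(p_{ij})\varphi_i\Big\|^2 .
\]
Being the distance to a set, $\dist_r$ is continuous. If $[t_0,t_0+m\tau]\subseteq[0,1]$, then
\begin{equation}
\label{eqn:sampling}
E_r(z)^2\ge\int_0^\tau\dist_r(y^\theta)^2\dd\theta,\qquad y_j^\theta:=z(t_0+(j-1)\tau+\theta).
\end{equation}

The key observation is that, at each frequency, the snapshots of a decomposition lie in a subspace of $\C^m$ of dimension at most $r$ that does not depend on the modes. All these subspaces together are determined by only $O(rm)$ numbers. To exploit this, fix integers $1\le r\le m\le L$ with $L\ge2$ and a nonempty set $\Xi\subseteq\Z^d\cap[-L,L]^d$. A \emph{projection field} is a family $P=(P_\xi)_{\xi\in\Xi}$ of orthogonal projections of rank $r$ in $\C^m$. Its residual is
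\[
R_Py:=\big((\mathrm{Id}-P_\xi)\,\widehat y(\xi)\big)_{\xi\in\Xi},\qquad\widehat y(\xi):=(\widehat y_j(\xi))_{j=1}^m .
\]

\begin{lemma}
\label{lem:list}
There is a set $\mathscr P$ of at most $L^{Crm}$ projection fields, with $C$ depending only on $d$, such that
\[
\dist_r(y)\ge\min_{P\in\mathscr P}\|R_Py\|-\|y\|/L\qquad\text{for all }y\in\BS^m .
\]
\end{lemma}

\begin{proof}
Given $(\alpha,p)$, let $A_\xi\in\C^{m\times r}$ have the entry $\alpha_{ij}\ee^{-\ii\xi\cdot p_{ij}}$ in row $j$ and column $i$, and put $D_\xi:=\det(A_\xi^*A_\xi)$. For fixed $p$, each $D_\xi$ is a nonzero polynomial in $\alpha$, as the choice $\alpha_{ij}=\delta_{ij}$ shows. By density, we may restrict the infimum defining $\dist_r$ to those $(\alpha,p)$ with $D_\xi>0$ for all $\xi\in\Xi$. Then
\[
P_\xi:=D_\xi^{-1}A_\xi\operatorname{adj}(A_\xi^*A_\xi)A_\xi^*
\]
is the orthogonal projection onto the range of $A_\xi$. The approximating snapshots have the Fourier coefficient vector $A_\xi(\widehat\varphi_i(\xi))_{i=1}^r$. By Parseval's identity, the error is thus at least $\|R_Py\|$ for any modes.

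Regard the $\alpha_{ij}$ and the cosines and sines of the components of the $p_{ij}$ as $(2d+1)rm$ real variables. The quantities $D_\xi$ and the entries of $D_\xi P_\xi$ are given by polynomials of degree at most $2r(dL+1)$ in these variables. With $\eta:=1/(2mL)$, consider the real polynomials
\[
\re(D_\xi P_\xi)_{jl}-k\eta D_\xi,\qquad\im(D_\xi P_\xi)_{jl}-k\eta D_\xi
\]
for $\xi\in\Xi$, $1\le j,l\le m$, and integers $|k|\le2mL$. Their number and their degrees are at most $L^C$. By Lemma~\ref{lem:Warren}, they realize at most $L^{Crm}$ sign patterns. For each pattern attained by one of the pairs $(\alpha,p)$ above, we put one associated projection field into $\mathscr P$.

The entries of an orthogonal projection have modulus at most one. If $P$ and $P'$ belong to the same pattern, the real and imaginary parts of their entries therefore differ by at most $\eta$. Hence $\|P_\xi-P'_\xi\|\le\sqrt2m\eta\le1/L$ for all $\xi$, and $\|R_Py-R_{P'}y\|\le\|y\|/L$.
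\end{proof}

No lower bound on $D_\xi$ enters this proof. This is why arbitrary cancellation between the modes is allowed.

\begin{proposition}
\label{prop:criterion}
There are $c_0,C_0>0$, depending only on $d$, with the following property. Let $B\colon\R^n\to\BS^m$ be linear, let $g$ be as in Lemma~\ref{lem:smallBall}, and let $y=y^0+Bg$ with $y^0$ independent of $g$. Suppose that $\sigma>0$ satisfies $\|R_PB\|_\HS\ge\sigma$ for every projection field $P$, and that
\begin{equation}
\label{eqn:criterion}
\sigma^2/\|B\|^2\ge C_0\,rm\log L .
\end{equation}
Then
\[
\PP\big(\dist_r(y)+\|y\|/L<\sigma/2\big)\le2\exp\big(-c_0\sigma^2/\|B\|^2\big)<1 .
\]
\end{proposition}

\begin{proof}
Condition on $y^0$. Since $\|R_PB\|\le\|B\|$, Lemma~\ref{lem:smallBall} bounds the probability of $\|R_Py\|<\sigma/2$ by $2\exp(-c\sigma^2/\|B\|^2)$ for each $P$. Sum over the set $\mathscr P$ of Lemma~\ref{lem:list}, and take $c_0=c/2$ and $C_0$ large.
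\end{proof}

\subsection{Advection by a smooth flow}
\label{sec:advection}

Let $v\in C^\infty([0,1]\times\Omega;\R^d)$ and let $z$ solve
\begin{equation}
\label{eqn:advection}
\partial_tz+v\cdot\nabla z=0,\qquad z(0)=u .
\end{equation}
As initial condition we take the Whittle--Mat\'ern field of smoothness $s>0$,
\begin{equation}
\label{eqn:Matern}
u=\sum_{k\in\Z^d}\lambda_kg_ke_k,\qquad\lambda_k:=(1+|k|^2)^{-s/2-d/4},
\end{equation}
with independent standard normal $g_k$ and the orthonormal basis $e_k(x):=\cos(k\cdot x)+\sin(k\cdot x)$ of $\BS$.

\begin{theorem}
\label{thm:advection}
Let $z$ be given by \eqref{eqn:advection} and \eqref{eqn:Matern}. If $v$ is independent of $x$, then $E_1(z)=0$. Otherwise, almost surely there are $c,C>0$ such that for all $r\ge2$
\[
c\,\nu_d(r)^{-s}\le E_r(z)\le E_r^\POD(z)\le Cr^{-s},\qquad
\nu_d(r):=\begin{cases}r^2\log r,&d=1,\\ r\sqrt{\log r},&d=2,\\ r,&d\ge3.\end{cases}
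\]
Moreover, almost surely \eqref{eqn:regularity} holds for some $K$.
\end{theorem}

\begin{proof}
Let $X_t$ be the flow of $v$, lifted to $\R^d$, and $J_t:=\det\nabla X_t>0$. Then $z(t)=u\circ X_t^{-1}$, which gives the first claim.

\emph{Step 1: the upper bound.} Let $u_j$ be the part of \eqref{eqn:Matern} with $2^j\le1+|k|<2^{j+1}$. By the law of large numbers, almost surely $\|u_j\|\lesssim2^{-js}$ for all $j\ge0$. Fix an integer $q>s$. The derivatives of order $q$ of $u_j\circ X_t^{-1}$ with respect to $(t,x)$ have norm $\lesssim2^{j(q-s)}$. For $r\ge q$, project $z$ in time onto piecewise polynomials of degree less than $q$ on $\lfloor r/q\rfloor$ equal intervals. The result has rank at most $r$ and error
\[
\lesssim\sum_{j\ge0}2^{-js}\min\{1,(2^j/r)^q\}\lesssim r^{-s}.
\]
The same sum with $N$ in place of $r$ bounds $\|\Pi_Nz\|$, which gives \eqref{eqn:regularity}.

\emph{Step 2: decorrelation in time.} We have $\nabla\partial_tX_t=(\nabla v)(t,X_t)\nabla X_t\not\equiv0$. Hence there are an interval $I\subseteq[0,1]$, a ball $Q\subset\Omega$, a ball $Z$ inside the unit ball of $\R^d$, and an index $b$ such that
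\begin{equation}
\label{eqn:shear}
|\partial_{x_b}\partial_t(\zeta\cdot X_t(x))|\ge c\qquad\text{for }(t,x,\zeta)\in I\times Q\times Z .
\end{equation}
The expression inside the modulus has a constant sign there. Fix a nonzero $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$. For integers $N\ge m\ge r$ put $\Xi:=\Z^d\cap NZ$ and $\tau:=|I|/m$. Let $t_1,\ldots,t_m\in I$ be any times with spacing $\tau$, and define
\[
F_\xi(x):=\big(\ee^{-\ii\xi\cdot X_{t_j}(x)}J_{t_j}(x)\big)_{j=1}^m,\qquad G_\xi:=\int_\Omega\chi F_\xi F_\xi^*\dd x\in\C^{m\times m}.
\]
For $\xi\in\Xi$ and $j\ne l$ we have $\xi\cdot(X_{t_j}-X_{t_l})=N(t_j-t_l)\Phi$, where $\Phi$ is a time average of $\partial_t(\xi\cdot X_t)/N$. Thus $\Phi$ has uniformly bounded derivatives and $|\partial_{x_b}\Phi|\ge c$ on $Q$. Two integrations by parts give
\[
|(G_\xi)_{jl}|\lesssim(1+N|t_j-t_l|)^{-2}\le(1+|I|\,|j-l|)^{-2}.
\]
Consequently $\|G_\xi\|\le C_1$, while $\tr G_\xi\ge c_1m$, with constants independent of $m$, $N$, $\xi$, and the times. We now choose $m:=\lceil2C_1/c_1\rceil r$. Every projection field then satisfies
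\begin{equation}
\label{eqn:residual}
\|(\mathrm{Id}-P_\xi)F_\xi\|^2\ge\tr\big((\mathrm{Id}-P_\xi)G_\xi\big)\ge c_1m-C_1r\ge c_1m/2 .
\end{equation}

\emph{Step 3: the snapshots.} Since $\|\nabla F_\xi\|\lesssim N\sqrt m$, the part of $F_\xi$ with frequencies above $\Lambda N$ has norm $\lesssim\sqrt m/\Lambda$. Fix $\Lambda\ge1$ so large that the square of this norm is at most $c_1m/4$. Put $\lambda:=\min_{|k|\le\Lambda N}\lambda_k\asymp N^{-s-d/2}$ and
\[
B\gamma:=\Big(\lambda\sum_{|k|\le\Lambda N}\gamma_k\,e_k\circ X_{t_j}^{-1}\Big)_{j=1}^m .
\]
For $|k|\le\Lambda N$, the variable $\lambda_kg_k$ is distributed as a sum of independent centered Gaussians with variances $\lambda^2$ and $\lambda_k^2-\lambda^2$. Hence $(z(t_j))_j$ has the law of $y^0+Bg$ with a standard Gaussian vector $g$ independent of $y^0$. Clearly $\|B\|^2\lesssim\lambda^2m$.

The image under $B$ of the $k$th unit vector has the Fourier coefficient vector $\lambda\int_\Omega e_kF_\xi\dd x$. Parseval's identity, \eqref{eqn:residual}, and the choice of $\Lambda$ yield
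\[
\|R_PB\|_\HS^2=\lambda^2\sum_{\xi\in\Xi}\sum_{|k|\le\Lambda N}\Big|\int_\Omega e_k(\mathrm{Id}-P_\xi)F_\xi\dd x\Big|^2\ge\tfrac14c_1\lambda^2m|\Xi|=:\sigma^2 .
\]
For large $N$ we have $|\Xi|\asymp N^d$, so that $\sigma^2\asymp mN^{-2s}$ and $\sigma^2/\|B\|^2\gtrsim N^d$. Take $L:=N^{\lceil s\rceil+1}$. Then \eqref{eqn:criterion} follows from $N^d\ge Cr^2\log N$. This condition and $N\ge m$ hold for $N:=\lceil C'\nu_d(r)\rceil$ with a sufficiently large constant $C'$.

\emph{Step 4: continuous time.} Let $y^\theta$ be as in \eqref{eqn:sampling}, with $t_0$ the left endpoint of $I$. Call $\theta\in(0,\tau)$ bad if $\dist_r(y^\theta)+\|y^\theta\|/L<\sigma/2$. By Proposition~\ref{prop:criterion}, each $\theta$ is bad with probability at most $2\ee^{-cN^d}$. By Fubini's theorem and Markov's inequality, the bad set has measure greater than $\tau/2$ with probability at most $4\ee^{-cN^d}$. This is summable in $r$, so almost surely it happens for only finitely many $r$. In addition, $\|y^\theta\|/L\le C\sqrt m\|u\|N^{-s-1}\le\sigma/4$ for large $r$. Thus \eqref{eqn:sampling} gives
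\[
E_r(z)^2\ge\tfrac\tau2\cdot\tfrac{\sigma^2}{16}\gtrsim N^{-2s}
\]
for all large $r$. Since $E_r(z)$ is non-increasing in $r$, the remaining values of $r$ only affect the constant.
\end{proof}

\subsection{Convex fronts}
\label{sec:convex}

We turn to discontinuous data. In one dimension, the indicator function of a moving interval is a combination of a constant and two shifted sawtooth functions, so that three modes are exact. For $d\ge2$, let $\mathcal K_d$ be the class of all $z(t)=\one_{D_t}$, $t\in[0,1]$, such that
\begin{itemize}
\item each $D_t$ is a convex body in $\{|x|\le3\}\subset\Omega$ with smooth boundary and principal curvatures in $[1/2,2]$, and
\item the Hausdorff distance of $D_t$ and $D_{t'}$ is at most $|t-t'|$.
\end{itemize}
Any convex $D\subseteq\{|x|\le3\}$ satisfies $\|\T(p)\one_D-\one_D\|^2\lesssim|p|$. Averaging over $|p|\le1/(1+N)$ gives
\begin{equation}
\label{eqn:tail}
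\|\Pi_N\one_D\|^2\lesssim(1+N)^{-1}.
\end{equation}

\begin{theorem}
\label{thm:convex}
For $d\ge2$ and $r\ge2$ we have $\sup_{z\in\mathcal K_d}E_r^\POD(z)\asymp r^{-1/2}$ and
\begin{align*}
(r\log r)^{-1}\lesssim{}&\sup_{z\in\mathcal K_d}E_r(z)\lesssim r^{-1}&&\text{if }d=2,\\
(r\log r)^{-1/2}\lesssim{}&\sup_{z\in\mathcal K_d}E_r(z)\lesssim r^{-1/2}&&\text{if }d=3,\\
r^{-1/2}\lesssim{}&\sup_{z\in\mathcal K_d}E_r(z)\lesssim r^{-1/2}&&\text{if }d\ge4 .
\end{align*}
\end{theorem}

\begin{proof}
It suffices to consider large $r$.

\emph{Step 1: POD.} Since $\|z(t)-z(t')\|^2\lesssim|t-t'|$, piecewise constant approximation in time has error $\lesssim r^{-1/2}$. For the converse we argue as in \cite{OhlR16} and take the ball of radius $1+t$. The consecutive differences of $2r+1$ snapshots with spacing $1/(2r+1)$ are $2r$ orthogonal functions with squared norms $\gtrsim1/r$. Their squared distances to any $r$-dimensional subspace have sum $\gtrsim1$. The same follows for the snapshots themselves, and integration over the first sampling time gives $E_r^\POD(z)^2\gtrsim1/r$.

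\emph{Step 2: the upper bound for $d=2$.} Choose $m=r-1$ equally spaced unit normals $n_k$ such that none of the corresponding counterclockwise tangents $\tau_k$ is orthogonal to a nonzero integer vector. This excludes only countably many choices. Let $Q_t$ be the polygon with these normals circumscribed about $D_t$. The set $Q_t\setminus D_t$ is covered by $m$ triangles with base $O(1/m)$ and base angles $O(1/m)$, so $\|\one_{Q_t}-\one_{D_t}\|\lesssim1/m$. The vertices $p_k(t)$ of $Q_t$ depend continuously on $t$. For $\xi\ne0$, the divergence theorem gives the planar case of Brion's formula \cite{Bri88},
\[
\widehat{\one_{Q_t}}(\xi)=\frac1{(2\pi)^2}\sum_{k=1}^m\frac{\xi\cdot n_k}{|\xi|^2\,\xi\cdot\tau_k}\big(\ee^{-\ii\xi\cdot p_k(t)}-\ee^{-\ii\xi\cdot p_{k+1}(t)}\big),
\]
where the $k$th edge runs from $p_k$ to $p_{k+1}$ and $p_{m+1}=p_1$. The factors in front of the exponentials are real, even in $\xi$, and independent of $t$. Every truncation to $0<|\xi|\le N$ is therefore a sum of $m$ shifted real modes. One more mode represents the mean. Letting $N\to\infty$ gives $E_r(z)\lesssim1/r$.

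\emph{Step 3: the lower bounds.} We let the bumps of the classical entropy bound for convex bodies \cite{Dud74} vary in time. For $n\ge r$, choose $n$ disjoint caps of radius $a\asymp n^{-1/(d-1)}$ on the unit sphere. Let $b_1,\ldots,b_n$ be rotated copies of one smooth function, supported in these caps, with $0\le b_k\le1$, integral $\asymp1/n$, and $C^2$ norm $\lesssim a^{-2}$. Put
\[
m:=2r,\qquad\delta:=c\min\{n^{-2/(d-1)},r^{-1}\}.
\]
Let $g_{jk}$, $1\le j\le m$, $1\le k\le n$, be independent uniform signs. Divide $[0,1]$ into $m$ equal intervals. Let $\varepsilon_k\colon[0,1]\to[0,1]$ be a $2m$-Lipschitz function that equals $(1+g_{jk})/2$ on the first half of the $j$th interval. Define $D_t$ by the radial function $1+\delta\sum_k\varepsilon_k(t)b_k$. If $c$ is small, this function is close to $1$ in $C^2$ and $1$-Lipschitz in $t$, so $z=\one_{D_t}$ belongs to $\mathcal K_d$.

On the first half of the $j$th interval, $z(t)$ equals
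\[
y_j:=\one_{\{|x|\le1\}}+\sum_{k=1}^n\tfrac12(1+g_{jk})\one_{S_k},\qquad S_k:=\{x:1<|x|\le1+\delta b_k(x/|x|)\}.
\]
The sets $S_k$ are disjoint and have the same measure $\mu\asymp\delta/n\gtrsim n^{-3}$. Thus $y=y^0+Bg$ with $(Bg)_j=\frac12\sum_kg_{jk}\one_{S_k}$ and $\|B\|^2=\mu/4$. Take $L:=n^4$ and $\Xi:=\Z^d\cap[-L,L]^d$. Each $\one_{S_k}$ is a difference of indicator functions of convex sets. By \eqref{eqn:tail}, at least half of its squared norm lies in $\Xi$. For every projection field we obtain
\[
\|R_PB\|_\HS^2=\frac14\sum_{k=1}^n\sum_{\xi\in\Xi}|\widehat{\one_{S_k}}(\xi)|^2\tr(\mathrm{Id}-P_\xi)\ge\frac{rn\mu}8=:\sigma^2 .
\]
Condition \eqref{eqn:criterion} reads $n\ge16C_0r\log n$ and holds for $n:=\lceil Cr\log r\rceil$ with $C$ large. Furthermore, $\|y\|/L\le\sqrt m\,n^{-4}\le\sigma/4$. By Proposition~\ref{prop:criterion}, some choice of signs satisfies $\dist_r(y)\ge\sigma/4$. For this choice, \eqref{eqn:sampling} gives
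\[
E_r(z)^2\ge\frac{\dist_r(y)^2}{2m}\gtrsim n\mu\asymp\min\{(r\log r)^{-2/(d-1)},r^{-1}\},
\]
which contains all three lower bounds.
\end{proof}

\subsection{Stable decompositions}
\label{sec:stable}

Proposition~\ref{prop:criterion} needs data with many degrees of freedom. It is therefore less precise for advection in one dimension and says nothing about a prescribed smooth front. For stable decompositions we can treat both cases by duality. For a possibly complex-valued $\psi\in L^2((0,1)\times\Omega)$ define
\[
\mathcal M(\psi):=\sup\Big\{\Big\|\int_0^1\alpha(t)\T(-p(t))\psi(t)\dd t\Big\|:\ \|\alpha\|\le1,\ p\text{ measurable}\Big\}.
\]
Throughout, we abbreviate $\bar r:=K^2r$.

\begin{lemma}
\label{lem:duality}
If $N>0$ and $\Pi_N\psi=\psi$, then
\[
E_r^{s,K}(z)\,\|\psi\|\ge|\langle z,\psi\rangle|-\sqrt{\bar r}\,N^{-s}\mathcal M(\psi).
\]
\end{lemma}

\begin{proof}
Shifts are unitary and commute with $\Pi_N$. For a stable decomposition, this gives $|\langle\alpha_i\T(p_i)\varphi_i,\psi\rangle|\le\|\Pi_N\varphi_i\|\mathcal M(\psi)$. The Cauchy--Schwarz inequality yields $\sum_i\|\Pi_N\varphi_i\|\le\sqrt{\bar r}N^{-s}$, and the claim follows by testing the error against $\psi$.
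\end{proof}

\begin{theorem}
\label{thm:oneD}
Let $d=1$, let $z$ be given by \eqref{eqn:advection} and \eqref{eqn:Matern}, and assume $\partial_xv\not\equiv0$. Almost surely there is $c>0$ such that
\[
E_r^{s,K}(z)\ge c\,(\bar r\log^4\bar r)^{-s}\qquad\text{for all }r\ge2,\ K\ge1 .
\]
\end{theorem}

The proof is given in Appendix~\ref{sec:appendix}. By \eqref{eqn:chain} and Theorem~\ref{thm:advection}, the exponent is sharp. For fronts, we only need a local assumption on the data, which covers curved shocks in otherwise arbitrary flows.

\begin{assumption}
\label{ass:front}
Let $d\ge2$. Near some point $(t_*,x_*)\in(0,1)\times\Omega$, the function $z\in L^2(0,1;\BS)$ has a nonzero jump across a smoothly moving smooth hypersurface $\Gamma_t$ and is smooth up to $\Gamma_t$ from both sides. The Gaussian curvature of $\Gamma_{t_*}$ at $x_*$ is not zero.
\end{assumption}

Let $\xi_*$ be a normal vector of length $2$ at $x_*$. For $t$ near $t_*$ and $\xi$ in a narrow cone around $\xi_*$, there is a unique point $x(t,\xi)\in\Gamma_t$ near $x_*$ with normal $\xi$. The local support function $h(t,\xi):=\xi\cdot x(t,\xi)$ is smooth and homogeneous of degree one in $\xi$, and $\nabla_\xi h=x(t,\xi)$. For $|\xi|=1$, the normal speed of the front at this point is $\partial_th(t,\xi)$. We call
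\[
\rho:=\rank\nabla_\xi^2\partial_th(t_*,\xi_*)
\]
the \emph{deformation rank}. A translating front has $\rho=0$. A front that moves with constant nonzero normal speed has $\rho=d-1$.

\begin{theorem}
\label{thm:front}
Let Assumption~\ref{ass:front} hold with $\rho\ge1$. There is $c>0$ such that for all $r\ge2$ and $K\ge1$
\[
E_r^{1/2,K}(z)\ge c\begin{cases}\bar r^{-1},&\rho=1,\\(\bar r\log\bar r)^{-1/2},&\rho=2,\\ \bar r^{-1/2},&\rho\ge3.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\beta$ be a smooth cutoff with small support that equals $1$ near $x_*$. Choose a short interval $I$ around $t_*$ and a nonzero smooth $\chi\ge0$ supported in a small ball around $\xi_*$. We may assume that $x(t,\eta)$ stays away from the support of $1-\beta$ for $t\in I$ and $\eta$ in this ball. For large $N$ define
\[
\psi(t,x):=\one_I(t)\sum_{\xi\in\Z^d}\chi(\xi/N)\,\ee^{\ii(\xi\cdot x-h(t,\xi))}.
\]
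Then $\Pi_N\psi=\psi$ and $\|\psi\|\lesssim N^{d/2}$.

\emph{Step 1: correlation with the data.} For $t\in I$, Poisson summation gives
\[
\psi(t,x)=N^d\sum_{\nu\in\Z^d}\int\chi(\eta)\,\ee^{\ii N((x+2\pi\nu)\cdot\eta-h(t,\eta))}\dd\eta .
\]
On the support of $1-\beta$, the phase gradient $x+2\pi\nu-x(t,\eta)$ has size $\gtrsim1+|\nu|$. Hence $\psi=O(N^{-q})$ there for every $q$. Next, repeated use of the divergence theorem expands $\widehat{\beta z}(t,\xi)$ into oscillatory integrals over $\Gamma_t$. The leading amplitude has order $|\xi|^{-1}$ and is proportional to the jump. The only stationary point is $x(t,\xi)$, and it is nondegenerate. Thus, for $\xi/N$ in the support of $\chi$,
\[
\widehat{\beta z}(t,\xi)=\varkappa\,a(t,\xi)\,\ee^{-\ii h(t,\xi)}+O(N^{-(d+3)/2}),
\]
with a constant $|\varkappa|=1$ and a positive function $a\asymp N^{-(d+1)/2}$. Summation over $\xi$ gives $|\langle z,\psi\rangle|\gtrsim N^{(d-1)/2}$.

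\emph{Step 2: correlation with a shifted mode.} We use the $TT^*$ argument familiar from Strichartz estimates \cite{KeeT98}. We claim that for $t,t'\in I$ and all $p,p'\in\R^d$
\begin{equation}
\label{eqn:dispersive}
|\langle\T(-p)\psi(t),\T(-p')\psi(t')\rangle|\lesssim N^d(1+N|t-t'|)^{-\rho/2}.
\end{equation}
For $t\ne t'$ put $\mu:=N(t-t')$ and $G:=(h(t,\cdot)-h(t',\cdot))/(t-t')$. By Poisson summation, the inner product equals
\[
N^d\sum_{\nu\in\Z^d}\int\chi(\eta)^2\,\ee^{\ii(Ny_\nu\cdot\eta-\mu G(\eta))}\dd\eta,\qquad y_\nu:=p-p'+2\pi\nu .
\]
The integrals with $|y_\nu|\ge1+2\sup|\nabla G|$ have sum $O(N^{-d-1})$ by non-stationary phase. A bounded number of integrals remains.

Let $W$ be the range of the symmetric matrix $\nabla_\xi^2\partial_th(t_*,\xi_*)$. The Hessian of $G$ is uniformly close to this matrix if $I$ and the ball are small. Hence, for $w\in W$ and $\eta,\eta+w$ in the ball, the component of $\nabla G(\eta+w)-\nabla G(\eta)$ in $W$ has size $\gtrsim|w|$. Restrict one of the remaining integrals to a slice parallel to $W$. Its squared modulus is at most
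\[
\int_W\Big|\int\chi(\eta+w)^2\chi(\eta)^2\,\ee^{-\ii\mu(G(\eta+w)-G(\eta))}\dd\eta\Big|\dd w
\lesssim\int_{W\cap\{|w|\le1\}}\frac{\mathrm dw}{(1+|\mu||w|)^{\rho+1}},
\]
where $\eta$ runs over the slice and we integrated by parts $\rho+1$ times. The right-hand side is $\lesssim(1+|\mu|)^{-\rho}$. Integration over the slices proves \eqref{eqn:dispersive}.

Expanding the squared norm in the definition of $\mathcal M$ and applying Schur's test, we obtain
\[
\mathcal M(\psi)^2\lesssim N^d\,\Theta(N),\qquad\Theta(N):=\int_0^1(1+Nt)^{-\rho/2}\dd t .
\]
By Lemma~\ref{lem:duality}, $E_r^{1/2,K}(z)\gtrsim N^{-1/2}$ as soon as $\bar r\,\Theta(N)$ is smaller than a fixed constant. In the three cases, $\Theta(N)$ has order $N^{-1/2}$, $N^{-1}\log N$, and $N^{-1}$. It thus suffices to take for $N$ a large multiple of $\bar r^2$, $\bar r\log\bar r$, and $\bar r$, respectively.
\end{proof}

\begin{corollary}
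\label{cor:front}
Let $D_t\subseteq\{|x|\le3\}$, $t\in[0,1]$, be a smooth family of smooth convex bodies with positive principal curvatures that are not all translates of each other. For $z(t)=\one_{D_t}$, every sufficiently large fixed $K$, and $r\ge2$, we have
\[
E_r^{1/2,K}(z)\asymp r^{-1}\quad\text{if }d=2,\qquad(r\log r)^{-1/2}\lesssim E_r^{1/2,K}(z)\lesssim r^{-1/2}\quad\text{if }d\ge3 .
\]
\end{corollary}

\begin{proof}
Let $h(t,\cdot)$ be the support function of $D_t$. For some $t_*\in(0,1)$, the function $V:=\partial_th(t_*,\cdot)$ is not linear. Hence $w^\top\nabla^2V(\xi)w\ne0$ for some $\xi\ne0$ and some $w$, which we may take orthogonal to $\xi$ because $\nabla^2V(\xi)\xi=0$. In particular, $\rho\ge1$ at some point.

Suppose that $d\ge3$ and $\rank\nabla^2V\le1$ everywhere. Choose $w'\ne0$ orthogonal to $\xi$ and $w$. Then $f(a,b):=V(\xi+aw+bw')$ is smooth on $\R^2$ and $\det\nabla^2f\equiv0$. A complete smooth surface in $\R^3$ with vanishing Gaussian curvature is a cylinder \cite{HarN59}. Applied to the graph of $f$, this shows that $\nabla^2f$ is constant on a line through the origin. By homogeneity of $V$, $\nabla^2f$ tends to zero at infinity. Thus $\nabla^2f(0)=0$, a contradiction. We conclude that $\rho\ge2$ at some point if $d\ge3$. Theorem~\ref{thm:front} now gives the lower bounds.

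For $d\ge3$, the upper bound follows from \eqref{eqn:chain}, \eqref{eqn:tail}, and piecewise constant approximation in time. For $d=2$ we use the parabolic frequency decomposition of \cite{SeeSS91}, whose low-rank property is also the basis of \cite{CanDY07}. The divergence theorem and stationary phase give, for $\xi\ne0$,
\[
\widehat z(t,\xi)=a(t,\xi)\ee^{-\ii h(t,\xi)}+\overline{a(t,-\xi)}\,\ee^{\ii h(t,-\xi)},\qquad|\partial_t^ja|\lesssim|\xi|^{-3/2}\quad(0\le j\le3).
\]
It suffices to approximate the first term with complex modes and to take twice their real parts. The mean requires one additional mode.

For each dyadic $M\le N$, split $\{M\le|\xi|<2M\}$ into $O(\sqrt M)$ sectors of angle at most $M^{-1/2}$. To the sector with central direction $\omega$ assign the path $p(t):=\nabla_\xi h(t,\omega)$. By homogeneity and Taylor's formula, $h(t,\xi)-\xi\cdot p(t)$ and its time derivatives are uniformly bounded on the sector. The first term is therefore $b(t,\xi)\ee^{-\ii\xi\cdot p(t)}$ with $|\partial_t^jb|\lesssim M^{-3/2}$ for $j\le3$. Expand $b$ in the orthonormal Legendre polynomials on $(0,1)$ up to degree $n_M:=\lceil(N/M)^{1/4}\rceil$, and use these polynomials as coefficients $\alpha_i$. The number of modes is $\lesssim\sum_M\sqrt M\,n_M\lesssim\sqrt N$. Including the omitted frequencies, the squared error is
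\[
\lesssim N^{-1}+\sum_{M\le N}M^2M^{-3}n_M^{-6}\lesssim N^{-1}.
\]
Bessel's inequality gives $\sum_i|\widehat\varphi_i(\xi)|^2\lesssim|\xi|^{-3}$, and hence stability with $K$ independent of $N$. Taking for $N$ a small multiple of $r^2$ completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

We give two examples in which shifts beat POD by an unbounded factor, even though the exponent for stable decompositions is that of POD.

\subsection{Cancellation in one dimension}

Comparison of the next result with Theorem~\ref{thm:oneD} shows that a norm bound on the decomposition can change the asymptotic error by more than any power of $\log r$. In particular, Theorem~\ref{thm:advection} is false with $\nu_1(r)=r\log^Cr$, whatever the value of $C$.

\begin{proposition}
\label{prop:cancellation}
There is $\kappa\in(0,1)$ with the following property. If $d=1$, $0<s<1$, and $v=v(x)>0$, then the solution of \eqref{eqn:advection} and \eqref{eqn:Matern} almost surely satisfies
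\[
E_r(z)\lesssim r^{-s}\exp\big(-\tfrac s2(\log r)^\kappa\big).
\]
\end{proposition}

\begin{proof}
By a theorem of Dvir and Liu \cite[Thm.~1.12]{DviL20}, there is $\kappa\in(0,1)$ such that every sufficiently large complex circulant $M\times M$ matrix is the sum of a matrix of rank at most $M\exp(-(\log M)^\kappa)$ and a matrix with at most $\sqrt M$ nonzero entries in each row and column. For a real circulant matrix, we may take real parts, which at most doubles the rank.

Let $\vartheta$ be a diffeomorphism of the circle with $\vartheta'=\bar v/v$ for the appropriate constant $\bar v>0$. Then $z(t,x)=f(\vartheta(x)-\bar vt)$ with $f:=u\circ\vartheta^{-1}$. Since $\EE|u(x)-u(x')|^2\lesssim|x-x'|^{2s}$, the Gaussian process $f$ almost surely has modulus of continuity $O(\delta^s|\log\delta|^{1/2})$ as $\delta\to0$ \cite{Dud73}.

Divide the circle into $M$ equal cells and set $G_{jl}:=f(2\pi(j-l)/M)$. Round the value of $\vartheta$ at the center of the $a$th cell to $2\pi j(a)/M$, and round $\bar vt$ to $2\pi l(t)/M$. On the $a$th cell, $z(t,\cdot)$ differs from $G_{j(a),l(t)}$ by $O(M^{-s}\sqrt{\log M})$. The low-rank part of $G$ is represented by unshifted modes. The map $a\mapsto j(a)$ has bounded multiplicity, so at each time the sparse part occupies $O(\sqrt M)$ cells. It is thus represented by $O(\sqrt M)$ shifted copies of the indicator function of one cell. For $M:=\lfloor\frac r3\exp((\log r)^\kappa)\rfloor$ and large $r$, this uses at most $r$ modes in total and gives the stated error.
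\end{proof}

\subsection{An expanding sphere}

An expanding ball in three dimensions has deformation rank $\rho=2$, and its POD error has order $r^{-1/2}$ by the proof of Theorem~\ref{thm:convex}. The logarithmic gain that Theorem~\ref{thm:front} leaves open does occur, up to a factor $\log\log r$. We use Brownian paths, an idea taken from Montgomery-Smith's counterexamples to endpoint Strichartz estimates \cite{Mon98}.

\begin{proposition}
\label{prop:sphere}
Let $d=3$ and $z(t)=\one_{\{|x|\le1+t\}}$. There is $K$ such that, for large $r$,
\[
E_r^{1/2,K}(z)\lesssim\frac{\log\log r}{\sqrt{r\log r}} .
\]
\end{proposition}

\begin{proof}
It suffices to reach this error with $O(r)$ modes. Put $\ell:=\log\log r$ and $N:=r\log r/\ell$. With $R=1+t$ we have
\[
\widehat z(t,\xi)=\frac{\sin(R|\xi|)-R|\xi|\cos(R|\xi|)}{2\pi^2|\xi|^3}.
\]
For $|\xi|<r$ we project in time onto polynomials of degree at most $10r$. The error is exponentially small by Taylor's formula, and this part is stable by Bessel's inequality. Dropping the sine term for $|\xi|\ge r$, and any frequencies above $N$, causes a squared error $\lesssim1/N$. There remain $O(\ell)$ shells $M\le|\xi|<2M$ with $M=2^jr\le N$. On each shell we must approximate the real part of the function with Fourier coefficients $(1+t)b(\xi)\ee^{-\ii t|\xi|}$, where $b(\xi):=-\ee^{-\ii|\xi|}/(2\pi^2|\xi|^2)$.

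Fix a shell. Let $\omega$ be uniformly distributed on the unit sphere, let $W$ be a standard Brownian motion in the plane $\omega^\perp$, and set
\[
p(t):=t\omega+M^{-1/2}W(t),\qquad Y(t):=\ee^{\ii(t|\xi|-\xi\cdot p(t))}.
\]
If $\theta$ is the angle between $\xi$ and $\omega$, then for $t\ge t'$
\[
\EE\big[Y(t)\overline{Y(t')}\,\big|\,\omega\big]=\ee^{-\zeta(t-t')},\qquad\zeta:=\frac{|\xi|^2\sin^2\theta}{2M}-\ii|\xi|(1-\cos\theta).
\]
Almost surely $\re\zeta>0$. Define
\[
F:=\frac{|\zeta|^2}{2\re\zeta}\bigg(\int_0^1\overline{Y(t')}\dd t'+\frac{\overline{Y(0)}}{\zeta}+\frac{\overline{Y(1)}}{\bar\zeta}\bigg).
\]
The conditional expectation of $Y(t)$ times the bracket is
\[
\frac{1-\ee^{-\zeta t}}\zeta+\frac{1-\ee^{-\bar\zeta(1-t)}}{\bar\zeta}+\frac{\ee^{-\zeta t}}\zeta+\frac{\ee^{-\bar\zeta(1-t)}}{\bar\zeta}=\frac{2\re\zeta}{|\zeta|^2}.
\]
Hence $\EE[Y(t)F\,|\,\omega]=1$ for all $t\in[0,1]$. Inserting the definition of $\overline F$ then gives
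\[
\EE\big[|F|^2\,\big|\,\omega\big]=1+\frac{|\zeta|^2}{2\re\zeta}=:\frac1q .
\]
For $\theta\le1$ we have $1/q\lesssim1+M\theta^2$, and so
\[
\EE q\gtrsim\int_0^1\frac{\theta\dd\theta}{1+M\theta^2}\gtrsim\frac{\log M}M .
\]
The random variable $\Phi(\xi):=qF/\EE q$ does not depend on $t$ and satisfies
\[
\EE\big[\ee^{-\ii\xi\cdot p(t)}\Phi(\xi)\big]=\ee^{-\ii t|\xi|},\qquad\EE|\Phi(\xi)|^2=\frac1{\EE q}\lesssim\frac M{\log M}.
\]

Take $n:=\lceil r/\ell\rceil$ independent copies $(p_i,\Phi_i)$. Put $\alpha_i(t):=(1+t)/2$, and let $\widehat\varphi_i:=2b\Phi_i/n$ on the shell and zero elsewhere. The expected squared error on the shell and the expectation of $\sum_i\|\varphi_i\|^2$ are both
\[
\lesssim M^3\cdot M^{-4}\cdot\frac M{n\log M}\lesssim\frac1N\le\frac1M .
\]
Fix a realization for which the sum of these two quantities is at most its expectation, and take real parts of the modes. Together, the shells use $O(r)$ modes, are $(1/2,K)$-stable with $K$ independent of $r$, and have squared error $\lesssim\ell/N$.
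\end{proof}

\section{Summary}

We have analyzed the best error attainable with $r$ periodically shifted modes when the paths are optimized along with the modes and coefficients. For the advection of Gaussian data in two or more dimensions, any spatial variation of the velocity restores the POD exponent. For convex fronts, shifts remove the Kolmogorov barrier in one dimension, double the exponent in two, and do not improve it in three or more. These limits belong to the ansatz itself, so no optimization method can overcome them. Better exponents for such data require transformations that deform the modes, or a different ansatz.

Some questions remain open. Apart from the logarithmic gaps, we do not know the exact exponent in $[s,2s]$ for unrestricted decompositions in one dimension. We also do not know whether Theorem~\ref{thm:front} holds without stability. Finally, Lemma~\ref{lem:list} uses that all shifts are diagonal in one basis, and corresponding bounds for affine or more general transformations would need a further idea.

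\begin{thebibliography}{99}
\small
\bibitem{ArbGU25} F.~Arbes, C.~Greif, and K.~Urban. The Kolmogorov $N$-width for linear transport: exact representation and the influence of the data. \emph{Adv. Comput. Math.}, 51, 2025.
\bibitem{BlaSU20} F.~Black, P.~Schulze, and B.~Unger. Projection-based model reduction with dynamically transformed modes. \emph{ESAIM Math. Model. Numer. Anal.}, 54, 2020.
\bibitem{BlaSU21} F.~Black, P.~Schulze, and B.~Unger. Decomposition of flow data via gradient-based transport optimization. arXiv:2107.03481, 2021.
\bibitem{Bri88} M.~Brion. Points entiers dans les poly\`edres convexes. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 21, 1988.
\bibitem{CanDY07} E.~Cand\`es, L.~Demanet, and L.~Ying. Fast computation of Fourier integral operators. \emph{SIAM J. Sci. Comput.}, 29, 2007.
\bibitem{Dud73} R.~M. Dudley. Sample functions of the Gaussian process. \emph{Ann. Probab.}, 1, 1973.
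\bibitem{Dud74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.
\bibitem{DunM13} D.~D\~ung and C.~A. Micchelli. Multivariate approximation by translates of the Korobov function on Smolyak grids. \emph{J. Complexity}, 29, 2013.
\bibitem{DviL20} Z.~Dvir and A.~Liu. Fourier and circulant matrices are not rigid. \emph{Theory Comput.}, 16, 2020. Numbering as in arXiv:1902.07334.
\bibitem{GreU19} C.~Greif and K.~Urban. Decay of the Kolmogorov $N$-width for wave problems. \emph{Appl. Math. Lett.}, 96, 2019.
\bibitem{HarN59} P.~Hartman and L.~Nirenberg. On spherical image maps whose Jacobians do not change sign. \emph{Amer. J. Math.}, 81, 1959.
\bibitem{HesPU26} J.~S. Hesthaven, B.~Peherstorfer, and B.~Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397, 2026.
\bibitem{KeeT98} M.~Keel and T.~Tao. Endpoint Strichartz estimates. \emph{Amer. J. Math.}, 120, 1998.
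\bibitem{KraMZRS25} P.~Krah, A.~Marmin, B.~Zorawski, J.~Reiss, and K.~Schneider. A robust shifted proper orthogonal decomposition: proximal methods for decomposing flows with multiple transports. \emph{SIAM J. Sci. Comput.}, 47, 2025.
\bibitem{KraSR21} P.~Krah, M.~Sroka, and J.~Reiss. Model order reduction of combustion processes with complex front dynamics. In \emph{ENUMATH 2019}. Springer, 2021.
\bibitem{KraMR14} F.~Krahmer, S.~Mendelson, and H.~Rauhut. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.}, 67, 2014.
\bibitem{Mai05} V.~Maiorov. On lower bounds in radial basis approximation. \emph{Adv. Comput. Math.}, 22, 2005.
\bibitem{Mat02} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{Mon98} S.~J. Montgomery-Smith. Time decay for the bounded mean oscillation of solutions of the Schr\"odinger and wave equations. \emph{Duke Math. J.}, 91, 1998.
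\bibitem{OhlR16} M.~Ohlberger and S.~Rave. Reduced basis methods: success, limitations and future challenges. In \emph{Proceedings of ALGORITMY}, 2016.
\bibitem{ReiSSM18} J.~Reiss, P.~Schulze, J.~Sesterhenn, and V.~Mehrmann. The shifted proper orthogonal decomposition: a mode decomposition for multiple transport phenomena. \emph{SIAM J. Sci. Comput.}, 40, 2018.
\bibitem{RimPM20} D.~Rim, B.~Peherstorfer, and K.~T. Mandli. Manifold approximations via transported subspaces: model reduction for transport-dominated problems. arXiv:1912.13024.
\bibitem{RimW23} D.~Rim and G.~Welper. Performance bounds for reduced order models with application to parametric transport. arXiv:2310.14391, 2023.
\bibitem{RudV13} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem{SeeSS91} A.~Seeger, C.~D. Sogge, and E.~M. Stein. Regularity properties of Fourier integral operators. \emph{Ann. of Math.}, 134, 1991.
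\bibitem{Sog17} C.~D. Sogge. \emph{Fourier Integrals in Classical Analysis}. Cambridge University Press, second edition, 2017.
\bibitem{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{War68} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\bibitem{Wel17} G.~Welper. Interpolation of functions with parameter dependent jumps by transformed snapshots. \emph{SIAM J. Sci. Comput.}, 39, 2017.
\end{thebibliography}

\appendix

\section{Stable Decompositions in One Dimension}
\label{sec:appendix}

We prove Theorem~\ref{thm:oneD}. Take $I$, $Q$, and $\chi$ from the proof of Theorem~\ref{thm:advection}. For a large power of two $N$, let $\mathcal N:=\{k\in\Z:N\le|k|<2N\}$ and let $g:=(g_k)_{k\in\mathcal N}$ consist of the corresponding variables in \eqref{eqn:Matern}. Define
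\[
V_t\colon\R^{\mathcal N}\to\BS,\qquad V_t\gamma:=\Big(\frac\chi{J_t}\sum_{k\in\mathcal N}\gamma_ke_k\Big)\circ X_t^{-1}.
\]
These operators are uniformly bounded. In the Fourier basis, their entries are $\int_\Omega\chi e_k\ee^{-\ii\xi X_t}\dd x$. Let $\Pi$ be the projection onto $N/\Lambda\le|\xi|\le\Lambda N$ with a large constant $\Lambda$. Non-stationary phase gives $\|(\mathrm{Id}-\Pi)V_t\|=O(N^{-q})$ for every $q$. Our test function is $\psi(t):=\one_I(t)\Pi V_tg$.

\begin{lemma}
\label{lem:chaining}
With probability $1-O(1/N)$ we have $|g|^2\le4N$ and $\mathcal M(\psi)\lesssim\log^2N$.
\end{lemma}

\begin{proof}
The first claim follows from Chebyshev's inequality. For the second, we combine Maurey's empirical method with chaining, as is done for structured random matrices in \cite{KraMR14}. Put $A_{t,p}:=\T(-p)\Pi V_t$. Then $\mathcal M(\psi)=\sup_{A\in\mathscr A}\|Ag\|$, where $\mathscr A$ consists of all operators $\int_I\alpha(t)A_{t,p(t)}\dd t$ with $\|\alpha\|\le1$ and $p$ measurable.

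\emph{Step 1: Hilbert--Schmidt norms.} With $Y(x):=X_{t'}^{-1}(X_t(x)+p'-p)$, a change of variables gives
\[
\langle\T(-p)V_t,\T(-p')V_{t'}\rangle_\HS=\int_\Omega\chi(x)\frac{\chi(Y(x))}{J_{t'}(Y(x))}\sum_{k\in\mathcal N}\cos\big(k(x-Y(x))\big)\dd x .
\]
The sum has modulus $\lesssim\min\{N,|x-Y(x)|^{-1}\}$, with distances taken on the circle, and $|x-Y(x)|\asymp|X_{t'}(x)-X_t(x)-p'+p|$. By \eqref{eqn:shear}, $X_{t'}-X_t$ is monotone on $Q$ with derivative of size $\asymp|t-t'|$. The integral therefore has modulus $\lesssim\min\{N,|t-t'|^{-1}\log N\}$. Since $\Pi$ is a contraction that commutes with shifts, Schur's test gives $\|A\|_\HS\lesssim\log N$ for all $A\in\mathscr A$.

\emph{Step 2: nets.} Since $\int_I|\alpha|\dd t\le1$, each $A\in\mathscr A$ is the expectation of a random operator with values in $\{0\}\cup\{\pm A_{t,p}\}$. These operators are matrices with $O(N)$ rows and columns and norm $O(1)$. By the matrix Bernstein inequality \cite[Thm.~1.6]{Tro12}, the mean of $n$ independent copies differs from $A$ by more than $\varepsilon\le1$ in operator norm with probability at most $CN\ee^{-cn\varepsilon^2}$.

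For $0\le l\le\log_2N$, some mean of $n=\lceil C4^l\log N\rceil$ such operators is thus within $2^{-l-2}$ of $A$. The map $(t,p)\mapsto A_{t,p}$ has Lipschitz constant $O(N^2)$. Rounding $(t,p)\in I\times\Omega$ to a grid of mesh width $N^{-4}$ adds an error of at most $2^{-l-2}$. Hence $\mathscr A$ is covered by $N^{Cn}$ balls of radius $2^{-l-1}$, and it contains a $2^{-l}$-net $\mathscr A_l$ with $\log|\mathscr A_l|\lesssim4^l\log^2N$.

\emph{Step 3: chaining.} Given $A\in\mathscr A$, let $A_l\in\mathscr A_l$ be a nearest point, and put $A_{-1}:=0$. Each link $\Delta=A_l-A_{l-1}$ satisfies $\|\Delta\|\lesssim2^{-l}$ and $\|\Delta\|_\HS\lesssim\log N$. At most $\exp(C4^l\log^2N)$ links occur at level $l$. Gaussian concentration for the Lipschitz function $g\mapsto\|\Delta g\|$ gives
\[
\PP\big(\|\Delta g\|>\|\Delta\|_\HS+x\|\Delta\|\big)\le\ee^{-x^2/2}.
\]
Take $x=C'2^l\log N$ with $C'$ large. With probability at least $1-1/N$, all links at all levels satisfy $\|\Delta g\|\lesssim\log N$. There are $1+\log_2N$ levels, and the remainder $A-A_{\log_2N}$ contributes at most $|g|/N$. This proves the lemma.
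\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneD}]
A change of variables shows that, for every $t$,
\[
\langle z(t),V_tg\rangle=\sum_{l\in\Z}\sum_{k\in\mathcal N}\lambda_l\langle e_l,\chi e_k\rangle g_lg_k .
\]
Since $e_k^2+e_{-k}^2=2$, this Gaussian quadratic form has mean $\int_\Omega\chi\dd x\sum_{k\in\mathcal N}\lambda_k\asymp N^{1/2-s}$. Its variance is at most
\[
2\sum_{l\in\Z}\sum_{k\in\mathcal N}\lambda_l^2\langle e_l,\chi e_k\rangle^2\lesssim N^{-2s},
\]
because $\langle e_l,\chi e_k\rangle$ decays faster than any power of $1+\big||l|-|k|\big|$. By Chebyshev's inequality, the form exceeds half of its mean with probability $1-O(1/N)$. Together with Lemma~\ref{lem:chaining} and the Borel--Cantelli lemma, we find that almost surely, for all large powers of two $N$,
\[
|\langle z,\psi\rangle|\gtrsim N^{1/2-s},\qquad\|\psi\|\lesssim N^{1/2},\qquad\mathcal M(\psi)\lesssim\log^2N .
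\]
Here we used that $(\mathrm{Id}-\Pi)V_t$ is negligible. Lemma~\ref{lem:duality}, applied with $N/\Lambda$ in place of $N$, gives $E_r^{s,K}(z)\gtrsim N^{-s}$ whenever $\bar r\log^4N\le cN$. This holds if $N$ is the first power of two above a sufficiently large multiple of $\bar r\log^4\bar r$, which proves the theorem.
\end{proof}

\end{document}
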